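# Rank Recovery of the Matrix Lasso Problem: A Short Proof by Counting Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix Lasso estimates a low-rank matrix from noisy linear measurements by penalizing the nuclear norm. The main theorem of Yang, Song, Shen and Ma states that, under a restricted isometry condition, the positive semidefinite matrix Lasso has a unique solution, which is close to the ground truth and has the same rank. We give an elementary, self-contained proof of this theorem with all of its constants. One comparison of objective values places every global minimizer of the factorized problem near the ground truth. A count of the eigenvalues of the gradient then shows that this minimizer gives the only solution of the convex problem. The argument also removes the dependence on the condition number. For a ground truth of rank $r^*$, it relaxes the required isometry constant from order $1/r^*$ to order $1/\sqrt{r^*}$, which is the best possible order.

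## 1 Introduction

Low-rank matrix recovery asks for a matrix $M^*$ of small rank, given measurements $b=\mathcal A(M^*)+w$ (Recht et al., 2010; Candès and Plan, 2011). Here $\mathcal A(M)=[\langle A_1,M\rangle,\dots,\langle A_s,M\rangle]^T$, and $w\in\mathbb R^s$ is noise. We adopt the setting of Yang et al. (preprint), in which the $A_i$ are symmetric $n\times n$ matrices and $M^*\succeq0$ has rank $r^*\ge1$. For $\lambda>0$, the matrix Lasso is

$$\min_{M\succeq0}\ \frac12\|\mathcal A(M)-b\|^2+\lambda\|M\|_*. \tag{1}$$

The substitution $M=XX^T$ of Burer and Monteiro (2003) leads to the non-convex model

$$\min_{X\in\mathbb R^{n\times r^*}}\ f(X):=\frac12\|\mathcal A(XX^T)-b\|^2+\lambda\|X\|_F^2, \tag{2}$$

which amounts to (1) with the extra constraint $\operatorname{rank}(M)\le r^*$. Yang et al. give conditions under which (1) has a unique solution, of rank exactly $r^*$. The purpose of this paper is to prove that result simply.

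### 1.1 Related work

The guarantees discussed here rest on the following property, due to Recht et al. (2010).

**Definition 1** (Restricted isometry property). *Let $0<\delta<1$. The operator $\mathcal A$ has the $(k,\delta)$-RIP if every symmetric $M$ of rank at most $k$ satisfies*

$$(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|^2\le(1+\delta)\|M\|_F^2. \tag{3}$$

We require (3) only for symmetric matrices, which is weaker than requiring it for all matrices.

#### 1.1.1 Convex relaxation model

Candès and Plan (2011) bounded the error of the matrix Lasso by $O(\sqrt{r^*}\lambda)$ under the RIP. Wang et al. (2021) obtained error bounds under a weaker RIP condition, and Zhang (2026) determined the sharp threshold. Such bounds do not limit the rank of the solution from above. Bach (2008) studied rank consistency in an asymptotic setting.

The closest result to that of Yang et al. is due to McRae (2024), who treats the Lasso without the semidefinite constraint. Write $\nu=\|\mathcal A^*(w)\|_2$. Under the $(2r^*,\delta)$-RIP and $\delta+\nu/\lambda\le1/16$, he shows that the solution is unique and has rank at most $(1+25(\delta+\nu/\lambda)^2)r^*$. This gives rank at most $r^*$ when also $\delta+\nu/\lambda<1/(5\sqrt{r^*})$. It does not cover the theorem of Yang et al., which allows $\nu/\lambda$ to be arbitrarily close to $1$.

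#### 1.1.2 Non-convex model

Chen et al. (2020) analyzed convex matrix completion through an approximate stationary point of its factorization. Yang et al. adapt this plan to (1). They run gradient descent on (2) from the ground truth and control the iterates through bounds on the Hessian. They then compare a limit point with the convex solution using tangent-space projections.

Zhang (2026) bounds the error of global minimizers of the factorized Lasso, and McRae and Zhang (2026) do so for second-order critical points. The latter also show that such points solve the convex problem, provided that it has a low-rank solution. The existence of that solution is what must be proved here.

### 1.2 Motivation: Insights from Angular Synchronization

Our plan follows the tightness proof of Bandeira et al. (2017) for angular synchronization. They take a global optimizer of the non-convex problem and locate it by comparing its objective value with that of the ground truth. Its first-order conditions then supply a candidate dual certificate. No algorithm has to be analyzed.

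For (1), the candidate certificate is the gradient of the objective, and it is easy to verify. It is positive definite on $\ker M^*$, so it has at least $n-r^*$ positive eigenvalues. At a minimizer of rank $r^*$, stationarity forces the remaining $r^*$ eigenvalues to be zero.

We borrow two further standard devices and prove both where they are used. One is polarization of the RIP (Candès, 2008; Candès and Plan, 2011). The other is the fact that a rank-deficient minimizer of a factorized problem solves the convex problem (Burer and Monteiro, 2003; Journée et al., 2010).

### 1.3 Our contributions

1. We prove the main theorem of Yang et al. in full, using only basic linear algebra and calculus. The whole proof consists of Section 5 and Appendices A.1–A.3.
2. The same proof gives a stronger statement, Theorem 3, in which the condition number does not appear. Its RIP requirement is optimal up to a factor of $4$.
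3. The proof avoids two intermediate claims of Yang et al. that do not hold as stated (Remark 2).

**Table 1:** Proofs of rank bounds for the matrix Lasso.

| Reference | Main tools |
|---|---|
| McRae (2024) | Comparison with a soft-thresholded matrix; nuclear-norm subgradients; tangent-space cone inequality; decomposition into low-rank blocks; count of large singular values |
| Yang et al. | Frobenius bound on $\mathcal A^*\mathcal A$; nuclear-norm subgradients; tangent-space estimates; two Hessian bounds; induction along gradient descent; limit argument |
| This work | Polarization; one comparison of objective values; count of eigenvalues |

**Notations.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The adjoint of $\mathcal A$ is $\mathcal A^*(y)=\sum_iy_iA_i$, and $\nu=\|\mathcal A^*(w)\|_2$. Fix $X^*\in\mathbb R^{n\times r^*}$ with $M^*=X^*X^{*T}$. Let $\sigma^*$ be the smallest positive eigenvalue of $M^*$, and let $\kappa=\|X^*\|_2/\sqrt{\sigma^*}\ge1$ be the condition number of $X^*$. A symmetric matrix splits into its positive and negative spectral parts as $H=H_+-H_-$, where $H_\pm\succeq0$ and $\|H\|_F^2=\|H_+\|_F^2+\|H_-\|_F^2$. Finally, we set

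$$g(\delta)=\sqrt{\frac{2-\delta}{8\delta-2\delta^2}}.$$

## 2 Main results

We begin with the noiseless and noisy guarantees of Yang et al., numbered as in their paper.

**Theorem 1.** *Let $\mathcal A$ have the $(2r^*,\delta)$-RIP, let $w=0$, and assume $2\sqrt{r^*}\kappa^2\le g(\delta)$. For every $\lambda>0$, problem (1) has a unique solution $M_{\rm cvx}$, and $\|M_{\rm cvx}-M^*\|_F\le2\sqrt{r^*}\lambda/(1-\delta)$. Its rank is at most $r^*$, and equals $r^*$ whenever $\lambda<(1-\delta)\sigma^*/(2\sqrt{r^*})$.*

Yang et al. do not state an upper bound on $\lambda$ for the rank equality. Some bound is necessary, since $M=0$ solves (1) once $\lambda\ge\|\mathcal A^*(b)\|_2$. Their main theorem is the following, with hypotheses and conclusion unchanged.

**Theorem 2.** *Let $\mathcal A$ have the $(2r^*,\delta)$-RIP, and put $\phi=\sqrt{r^*}\kappa^2(\nu+\lambda)$. Assume that, for some $\theta\in(0,1)$,*

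$$\nu+\lambda<\frac{(1-\delta)^2\|X^*\|_2^2}{4\sqrt{r^*}\kappa^4(3-\delta)},\qquad \nu<(1-\theta)\lambda, \tag{4}$$

*and*

$$\frac{\phi^2}{(1-\delta)^2\|X^*\|_2^2}+\frac{2\phi}{1-\delta}<\theta\lambda\,g(\delta). \tag{5}$$

*Then (1) has a unique solution $M_{\rm cvx}$, its rank is $r^*$, and*

$$\|M_{\rm cvx}-M^*\|_F\le\frac{\phi^2}{(1-\delta)^2\|X^*\|_2^2}+\frac{2\phi}{1-\delta}. \tag{6}$$

We deduce both theorems from a statement about the single quantity

$$R=\frac{2\sqrt{r^*}(\lambda+\nu)}{1-\delta}. \tag{7}$$

**Theorem 3.** *Let $\mathcal A$ have the $(2r^*,\delta)$-RIP, and assume*

$$\sqrt2\,\delta R<\lambda-\nu. \tag{8}$$

*Then (1) has a unique solution $M_{\rm cvx}$. It equals $\bar X\bar X^T$ for every global minimizer $\bar X$ of (2), and $\|M_{\rm cvx}-M^*\|_F\le R$. If also $R<\sigma^*$, then $\operatorname{rank}(M_{\rm cvx})=r^*$.*

**Remark 1.** Suppose $\nu<\lambda$, and let $\rho=(\lambda-\nu)/(\lambda+\nu)$. Conditions (4) and (5) force $\delta<\rho^2/(16r^*\kappa^4)$, whereas (8) holds as soon as $\delta\le\rho/(4\sqrt{r^*})$. In the other direction, Appendix A.4 shows that the solution can have rank $r^*+1$ whenever $\delta>\rho/\sqrt{r^*}$, however large $\sigma^*$ is.

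## 3 Equivalence of the convex and non-convex formulations

This section shows that a global minimizer of (2) solves (1) if it lies near the ground truth. On symmetric matrices, define

$$F(M)=\frac12\|\mathcal A(M)-b\|^2+\lambda\operatorname{tr}M.$$

Then $F$ agrees with the objective of (1) for $M\succeq0$, and $f(X)=F(XX^T)$. Since $F$ is quadratic,

$$F(N)-F(M)=\langle\nabla F(M),N-M\rangle+\frac12\|\mathcal A(N-M)\|^2. \tag{9}$$

Its gradient at the ground truth is $B:=\lambda I-\mathcal A^*(w)$, and

$$\nabla F(M)=B+\mathcal A^*\mathcal A(M-M^*),\qquad(\lambda-\nu)I\preceq B\preceq(\lambda+\nu)I. \tag{10}$$

We need two standard facts about the error matrix. They are proved in Appendix A.1.

**Proposition 1.** *Let $\mathcal A$ have the $(2r^*,\delta)$-RIP, let $M\succeq0$ have rank at most $r^*$, and put $H=M-M^*$. Then:*

*(i) $H_+$ and $H_-$ have rank at most $r^*$;*

*(ii) $v^T\mathcal A^*\mathcal A(H)v\ge v^THv-\sqrt2\,\delta\|H\|_F$ for every unit vector $v$.*

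The eigenvalue count of Section 1.2 now gives the equivalence. The proof is in Appendix A.2.

**Lemma 1.** *Let $\mathcal A$ have the $(2r^*,\delta)$-RIP, let $\bar X$ be a global minimizer of (2), and put $\bar M=\bar X\bar X^T$. If $\sqrt2\,\delta\|\bar M-M^*\|_F<\lambda-\nu$, then $\bar M$ is the unique solution of (1).*

## 4 The global minimizer near the ground truth

The function $f$ is continuous and satisfies $f(X)\ge\lambda\|X\|_F^2$, so it has a global minimizer $\bar X$. The inequality $f(\bar X)\le f(X^*)$ is enough to locate it, as we show in Appendix A.3.

**Lemma 2.** *Let $\mathcal A$ have the $(2r^*,\delta)$-RIP, and assume $\nu\le\lambda$. Then every global minimizer $\bar X$ of (2) satisfies $\|\bar X\bar X^T-M^*\|_F\le R$.*

**Remark 2.** Proposition 1(ii) and Lemma 2 allow us to bypass two faulty steps in Yang et al.

- Their Proposition 1 bounds $\|\mathcal A^*\mathcal A(M)\|_F/\|M\|_F$ for low-rank $M$ in terms of $\delta$ alone. However, an operator with $\mathcal A^*\mathcal A(M)=M+(\delta/k)(\operatorname{tr}M)I$ has the $(k,\delta)$-RIP, and the ratio at $M=vv^T$ is at least $\delta\sqrt n/k$.
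- Their Lemma 3 asserts that $f$ is strongly convex near $X^*$, with a modulus independent of $\lambda$. Take $w=0$, $r^*\ge2$ and $V=X^*\Omega$, with $\Omega\ne0$ skew-symmetric. Then $X^*V^T+VX^{*T}=0$, so the second derivative of $f$ at $X^*$ along $V$ is only $2\lambda\|V\|_F^2$. This contradicts the assertion for small $\lambda$.

## 5 Proof of main result

*Proof of Theorem 3.* Let $\bar X$ be any global minimizer of (2), and put $\bar M=\bar X\bar X^T$. Condition (8) implies $\nu<\lambda$, so Lemma 2 gives $\|\bar M-M^*\|_F\le R$. By (8) and Lemma 1, $\bar M$ is the unique solution of (1).

Its rank is at most $r^*$. If the rank is smaller, there is a unit vector $v\in\ker\bar M\cap\operatorname{range}M^*$, and then $\sigma^*\le v^T(M^*-\bar M)v\le R$. Hence the rank equals $r^*$ when $R<\sigma^*$. $\square$

It remains to compare constants. Since $8\delta-2\delta^2\ge4\delta(2-\delta)$, we have $g(\delta)\le1/(2\sqrt\delta)$.

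*Proof of Theorem 2.* As $\kappa\ge1$, we have $R\le2\phi/(1-\delta)$. Thus $R$ is at most the right side of (6), which is also the left side of (5). By (5) and the second inequality in (4),

$$\sqrt2\,\delta R\le2\sqrt\delta\,R<\theta\lambda<\lambda-\nu.$$

By the first inequality in (4),

$$R<\frac{(1-\delta)\|X^*\|_2^2}{2\kappa^4(3-\delta)}<\frac{\|X^*\|_2^2}{\kappa^2}=\sigma^*.$$

Theorem 3 now gives uniqueness, the rank and (6). $\square$

*Proof of Theorem 1.* The hypothesis gives $2\sqrt{r^*}\le1/(2\sqrt\delta)$, that is, $r^*\delta\le1/16$. Hence $2\sqrt{2r^*}\,\delta\le\sqrt2/8<1-\delta$, which is (8) for $\nu=0$. Apply Theorem 3. $\square$

## 6 Conclusion

Uniqueness, exact rank and the error bound for the semidefinite matrix Lasso follow from two uses of the expansion (9). Expanding at the ground truth locates the factorized minimizer. Expanding at that minimizer, after counting the eigenvalues of the gradient, shows that it is the only convex solution. The RIP is applied only to matrices of rank at most $2r^*$, and the resulting condition on $\delta$ is sharp up to an absolute constant.

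## References

Bach, F. R. (2008). Consistency of trace norm minimization. *Journal of Machine Learning Research*, 9:1019–1048.

Bandeira, A. S., Boumal, N., and Singer, A. (2017). Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. *Mathematical Programming*, 163:145–167.

Burer, S. and Monteiro, R. D. C. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95(2):329–357.

Candès, E. J. (2008). The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique*, 346(9):589–592.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4):2342–2359.

Chen, Y., Chi, Y., Fan, J., Ma, C., and Yan, Y. (2020). Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM Journal on Optimization*, 30(4):3098–3121.

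Journée, M., Bach, F., Absil, P.-A., and Sepulchre, R. (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*, 20(5):2327–2351.

McRae, A. D. (2024). Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828. Journal version in *Mathematical Programming* (2025).

McRae, A. D. and Zhang, R. Y. (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

Recht, B., Fazel, M., and Parrilo, P. A. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3):471–501.

Wang, W., Zhang, F., and Wang, J. (2021). Low-rank matrix recovery via regularized nuclear norm minimization. *Applied and Computational Harmonic Analysis*, 54:1–19.

Yang, J., Song, X., Shen, C., and Ma, Z. Recovery guarantees of the matrix lasso problem: On equivalence of convex and non-convex formulations. Preprint.

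Zhang, R. Y. (2026). Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.

## A Technical Appendices

### A.1 Proof of Proposition 1

(i) The form $v^THv$ is positive on the nonzero vectors of $\operatorname{range}H_+$, and it is nonpositive on $\ker M$. These two subspaces therefore meet only in $0$, so $\operatorname{rank}H_+\le\operatorname{rank}M\le r^*$. Exchanging $M$ and $M^*$ gives $\operatorname{rank}H_-\le r^*$.

(ii) Consider the symmetric bilinear form $E(U,V)=\langle\mathcal A(U),\mathcal A(V)\rangle-\langle U,V\rangle$. Let $U,V$ be symmetric, of rank at most $r^*$ and of unit Frobenius norm. Applying (3) to $U\pm V$ gives

$$4|E(U,V)|=|E(U+V,U+V)-E(U-V,U-V)|\le\delta\left(\|U+V\|_F^2+\|U-V\|_F^2\right)=4\delta.$$

By (i) and homogeneity, $|E(H_\pm,vv^T)|\le\delta\|H_\pm\|_F$. Hence

$$|v^T\mathcal A^*\mathcal A(H)v-v^THv|=|E(H,vv^T)|\le\delta\left(\|H_+\|_F+\|H_-\|_F\right)\le\sqrt2\,\delta\|H\|_F.\qquad\square$$

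### A.2 Proof of Lemma 1

Put $H=\bar M-M^*$ and $G=\nabla F(\bar M)$. Stationarity gives $0=\nabla f(\bar X)=2G\bar X$.

For a unit vector $v\in\ker M^*$, we have $v^THv=v^T\bar Mv\ge0$. So (10) and Proposition 1(ii) give

$$v^TGv\ge\lambda-\nu-\sqrt2\,\delta\|H\|_F>0.$$

Thus $G$ is positive definite on a subspace of dimension $n-r^*$, and so it has at least $n-r^*$ positive eigenvalues. In particular, $\dim\ker G\le r^*$.

We claim that $G\succeq0$. If $\operatorname{rank}\bar X=r^*$, then $G\bar X=0$ shows that the remaining $r^*$ eigenvalues are zero. If $\operatorname{rank}\bar X<r^*$, then for all $v\in\mathbb R^n$ and $t\ge0$, the matrix $\bar M+tvv^T$ has the form $XX^T$ with $X\in\mathbb R^{n\times r^*}$. Hence $F(\bar M+tvv^T)\ge F(\bar M)$, and the right derivative at $t=0$ gives $v^TGv\ge0$. This proves the claim.

Since $G\bar M=0$, the expansion (9) gives, for every $N\succeq0$,

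$$F(N)-F(\bar M)=\langle G,N\rangle+\frac12\|\mathcal A(N-\bar M)\|^2.$$

Both terms are nonnegative, so $\bar M$ solves (1). If $N$ is also a solution, both terms vanish. From $\langle G,N\rangle=\|G^{1/2}N^{1/2}\|_F^2=0$ we get $GN=0$, so $\operatorname{rank}N\le\dim\ker G\le r^*$. Then $N-\bar M$ has rank at most $2r^*$ and $\mathcal A(N-\bar M)=0$, so (3) forces $N=\bar M$. $\square$

### A.3 Proof of Lemma 2

Put $H=\bar X\bar X^T-M^*$, which has rank at most $2r^*$. Since $f(\bar X)\le f(X^*)$, the expansion (9) at $M^*$ gives $\frac12\|\mathcal A(H)\|^2\le-\langle B,H\rangle$. By (10), we have $0\preceq B\preceq(\lambda+\nu)I$. Together with (3) and Proposition 1(i), this yields

$$\frac{1-\delta}2\|H\|_F^2\le-\langle B,H\rangle\le\langle B,H_-\rangle\le(\lambda+\nu)\operatorname{tr}H_-\le(\lambda+\nu)\sqrt{r^*}\,\|H\|_F.$$

Hence $\|H\|_F\le R$. $\square$

### A.4 The example in Remark 1

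This example is not needed for Theorems 1–3. Its operator couples the signal to one extra direction, and similar operators appear in the examples of Zhang (2026) and McRae and Zhang (2026).

Fix $r^*\ge1$ and $0\le\nu<\lambda$. Put $p=\sqrt{r^*}(\lambda+\nu)$ and $q=\lambda-\nu$, and suppose that $q/p=\rho/\sqrt{r^*}<\delta<1$. Let $n=r^*+1$ and $P=\operatorname{diag}(1,\dots,1,0)$. The matrices $U=P/\sqrt{r^*}$ and $V=I-P$ are orthonormal. On symmetric matrices, the self-adjoint map

$$\mathcal K(M)=M+\delta\left(\langle V,M\rangle U+\langle U,M\rangle V\right)$$

has eigenvalues $1$ and $1\pm\delta$. Let $\mathcal A$ be $\mathcal K^{1/2}$, with its output written in an orthonormal basis. Then $\mathcal A$ is invertible, $\mathcal A^*\mathcal A=\mathcal K$, and (3) holds at every rank.

Choose $w$ with $\mathcal A^*(w)=\nu(V-P)$, so that $\|\mathcal A^*(w)\|_2=\nu$ and $B=pU+qV$. Take $M^*=\sigma^*P$. By (10), the gradient of $F$ vanishes at

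$$M=\sigma^*P+\frac{(\delta q-p)U+(\delta p-q)V}{1-\delta^2}.$$

Since $\delta p>q$, this matrix is positive definite for all sufficiently large $\sigma^*$. As $F$ is strictly convex, it is the unique solution of (1), and its rank is $r^*+1$. $\square$
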